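# Three-Chunk XOR Codes: Near-Optimal Savings for Index Coding with Selfish Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple unicast index coding problem, no code can save more than $\tau$ transmissions, where $\tau$ is the minimum size of a feedback vertex set of the dependency graph. The published approximation ratios for the saving of scalar linear codes are polynomial. We show that a saving of $\tau/\operatorname{polylog}\tau$ is always achieved by a binary scalar linear code in which every transmission is the XOR of at most three data chunks. The code can be found in randomized polynomial time, and with suitable signs it works over every field. The exponent of the logarithm is an absolute but very large constant. We then combine the code with payments for selfish clients, who may misreport their valuations and hide side information. The mechanism is truthful in expectation. When every valuation is at least the cost of a transmission, its expected social welfare is within a polylogarithmic factor of the optimum over all codes. For arbitrary valuations, it matches every code once that code's saving is divided by such a factor.

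## I. Introduction

A wireless server can serve several clients with one transmission if the clients have overheard each other's data. The simplest way to do so uses a cycle of clients, each of which holds the data chunk wanted by its predecessor. XORs of two chunks serve all clients of the cycle and save one transmission.

Hsu, Hou, and Sprintson [1] studied this setting with selfish clients. Their polynomial-time mechanisms use binary codes with at most two chunks per transmission. For $n$ clients, they obtain a $\sqrt n$-approximation of the best code *in that class*, and they suggest combining more than two chunks as an extension.

This raises the question of how many chunks must be combined to compete with *all* codes, including non-linear codes and codes that split chunks. We show that three are enough, up to a polylogarithmic factor in the number of saved transmissions.

### A. Contributions

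Our main result, Theorem 1, is a randomized polynomial-time coding scheme for the multiple unicast scenario. It saves $\tau/\operatorname{polylog}\tau$ transmissions using XORs of at most three chunks. In particular, for an absolute constant $c$, every $n$-vertex digraph $\mathcal G$ and every field $\mathbb F$ satisfy
$$n-\tau\ \le\ \operatorname{minrk}_{\mathbb F}(\mathcal G)\ \le\ n-\frac{\tau}{\log^{c}(\tau+2)} .$$

Theorem 2 turns the scheme into a mechanism that is truthful in expectation, assuming that clients cannot claim chunks they lack. Its welfare guarantee is multiplicative when all valuations are at least the transmission cost. Otherwise it holds against a benchmark whose saving is discounted.

### B. Related works

Index coding was introduced by Birk and Kol [2], and minrank characterizes its scalar linear solutions [3]. Chaudhry, Asad, Sprintson, and Langberg [4] proposed maximizing the saving. They obtained the ratio $O(\sqrt n\log n\log\log n)$ with scalar linear codes and $O(\log n\log\log n)$ with vector codes. These results rest on integral and fractional cycle packing [5]–[7]. Theorem 1 gives scalar binary codes a ratio of the second kind. The same quantity is the dimension of a linear storage code on a digraph [8], [9].

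Two-chunk codes correspond to disjoint cycles. That $\tau$ is bounded in terms of the number of disjoint cycles was proved in [10]. A recent manuscript [11] gives a polynomial bound of degree about $2\cdot10^7$. Theorem 1 is a near-linear bound of this type, with three-chunk codes in place of cycles.

We borrow several tools. The cut-matching game is from [12], and its use for finding Eulerian subgraphs follows [13]. Bounds on the mergings of linkages go back to [14], [15]; we prove the form that we need. Our crossing gadget is a variant of the familiar XOR crossover. The payment scheme follows Lavi and Swamy [16].

## II. System model

### A. Network model

Client $i\in\{1,\dots,n\}$ wants the chunk $d_i$ and has a set $H_i$ of other chunks. The *dependency graph* $\mathcal G$ has an arc $(j,i)$ when $d_j\in H_i$. Let $\tau=\tau(\mathcal G)$ be the least number of vertices meeting all directed cycles. Logarithms have base two.

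### B. Coding schemes

A code may use any finite alphabet and any block length. Its length $\eta$ is measured in chunks. If it serves a set $S$ of clients, its *saving* is $|S|-\eta$.

A *three-chunk code* is a code in which each transmission is a sum of at most three chunks with coefficients $\pm1$. Over $GF(2)$, these sums are XORs. A client may combine several transmissions when decoding.

### C. Incentive schemes

Client $i$ has a valuation $v_i\ge0$, and each transmission costs one unit. The *social welfare* is $\sum_{i\in S}v_i-\eta$. As in [1], client $i$ reports $\hat v_i$ and $\hat H_i\subseteq H_i$. Its utility is $v_i$ minus its payment if it can recover $d_i$ using $H_i$, and is zero otherwise.

A randomized mechanism is *truthful in expectation* if reporting $(v_i,H_i)$ maximizes the expected utility, whatever the other clients report.

## III. Three-chunk coding schemes

**Theorem 1.** *There are an absolute constant $c$ and a randomized polynomial-time algorithm with the following property. For every multiple unicast instance over any field, it outputs a three-chunk code serving all clients. With probability at least $1/2$, the saving is at least $\tau/\log^c(\tau+2)$.*

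We choose many closed walks in $\mathcal G$ and let each carry its own symbol. The walks are random enough to be rerouted locally. We steer them so that only a constant number come near each other, and then let them cross by XORs. The lemmas of this section are proved in Appendices A–F.

### A. Labelings

A *labeling of rank $s$* assigns vectors $y_v$, spanning $\mathbb F^s$, to the vertices of a digraph. Each $y_v$ must be a signed sum of the labels of at most two in-neighbors of $v$. The empty sum is allowed.

**Lemma 1.** *A labeling of $\mathcal G$ of rank $s$ gives a three-chunk code that serves all clients with saving at least $s$. Every code serving $S$ has saving at most $\tau(\mathcal G[S])$.*

### B. Reduction to Eulerian networks

Compute a feedback vertex set $X_0$ of size $O(\tau\log\tau\log\log\tau)$ by [7], and put $L=\log|X_0|$. If $\tau$ is bounded, one cycle suffices for Theorem 1. We therefore assume that $L$ exceeds a large constant, so that $|X_0|\le L^2\tau$. The exponents in $L^{O(1)}$ are absolute and do not depend on the parameters chosen in Section III-D.

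**Definition 1.** A *network* is an Eulerian multidigraph with a set $X$ of $k\le2^L$ *terminals*, such that:

- the other vertices, called *inner* vertices, induce an acyclic graph;
- all in-degrees are at most $\Delta=L^{O(1)}$;
- at least $\frac14\min(|X\cap S|,|X\setminus S|)$ edges leave each vertex set $S$.

**Lemma 2.** *For every constant $C$, we can find vertex-disjoint induced subgraphs of $\mathcal G$ whose values of $\tau$ sum to at least $\tau/2$. Each has a feedback vertex set of some size $k$, and either $k\le L^C$ or the subgraph contains a network with $k$ terminals, where arcs may be repeated.*

A *linkage* is a set of vertex-disjoint paths. Two linkages are *equivalent* if they have the same set of first vertices and the same set of last vertices. A *merge* is a vertex with at least two distinct in-neighbors.

**Lemma 3.** *Linkages of sizes $k_1\le k_2\le\cdots$ in an acyclic digraph can be replaced by equivalent linkages inside their union, so that the new union has at most $24\sum_{i<j}k_i^3k_j$ merges. Pairs lying in disjoint intervals of a topological order may be omitted from the sum.*

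**Lemma 4.** *Suppose that $b$ edges enter a set $U$ of inner vertices and $|U|>51b^6$. Then we can find a network with the same terminals and fewer vertices, whose labelings give labelings of the original network of the same rank.*

We apply Lemma 4 to the set of all inner vertices and to the sets arising in the proof of Lemma 5, restarting whenever it applies. We may thus assume that these sets satisfy $|U|\le51b^6$. In particular, the inner vertices can be numbered in topological order within $[1,2^T]$, where $T=O(L)$.

### C. Random routes

A *type* is a function $f$ from the edges to $[1,5]$ that satisfies flow conservation at inner vertices. Let $f(v)$ be the flow through $v$. The walk of type $f$ leaves each inner vertex by an edge chosen proportionally to $f$, and stops at a terminal. For inner vertices, let $p(u,v)$ be the probability that the walk from $u$ visits $v$. The *weight* of a path is the product of its transition probabilities. We use $O(L^2)$ types.

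**Definition 2.** A *window* $W=(f,I,a,b)$ consists of a type, a dyadic interval $I\subseteq[1,2^T]$, and vertices $a,b\in I$ with $p(W):=p(a,b)>0$. Let $P_W$ be the law of the walk from $a$, conditioned to visit $b$ and stopped there. The *mass* $g_W(v)$ is the probability that this path visits $v$.

A path in $W$ determines a window in each dyadic subinterval that it meets, namely by its first and last vertices there. The windows in the two halves of $I$ are the *children* of $W$. Given the children, the subpaths are independent and have the children's laws.

There are $2^{O(L)}$ windows. Call $W$ *strong* if $p(W)\ge2^{-C_1L}$ and *regular* if $p(W)\ge2^{-C_2L}$, for large constants $C_1\ll C_2$. A given window $W'$ occurs under $P_W$ with probability at most $p(W')/p(W)$. Hence a path in a strong window has an irregular window with probability at most $2^{-L}$.

**Lemma 5.** *There is a function $Z(\rho)=L^{O(1)}\rho^{-10}$ such that the following hold for $0<\rho,\theta\le1$.*

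1. *For each $u$, at most $Z(\rho)$ vertices $v$ satisfy $\max(p(u,v),p(v,u))\ge\rho$.*
2. *The $u$–$v$ paths containing a vertex $z$ with $p(u,z)<\rho$ have total weight at most $5\Delta\rho$. The same holds with the condition $p(z,v)<\rho$.*
3. *For vertex weights $\mu\ge0$ and an integer $r\ge1$,*
$$\mathbb E_W\,\mu(\text{path})^r\le r!\,\bigl(\rho\|\mu\|_1+Z(\rho)\|\mu\|_\infty\bigr)^r/p(W).$$
4. *In a regular window, the vertices of mass at least $\theta$ have total mass at most $L^{O(1)}\theta^{-10}$. Thus there are at most $L^{O(1)}\theta^{-11}$ of them.*

A *trip* specifies the type, the first edge, and the last edge of a walk between terminals. If it has inner vertices, it determines a *root window* with interval $[1,2^T]$. A *route* is a closed sequence of trips.

**Lemma 6.** *There is a distribution on routes with $L^{O(1)}$ trips, all root windows being strong, such that the following holds. Each terminal is used with probability at most $L^{O(1)}/k$, and the expected total root mass of each inner vertex is at most $L^{O(1)}/k$.*

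### D. Placing the routes

For a regular window $W$ and a threshold $\theta$, define weights $\nu_{W,\theta}$ as follows. If $g_W(v)\ge\theta$, put $\nu_{W,\theta}(v)=0$. Otherwise, it is the $P_W$-probability that the path visits $v$ in a regular child in which $v$ has mass at least $\theta$. By Lemma 5,
$$\|\nu_{W,\theta}\|_\infty\le\theta,\qquad\|\nu_{W,\theta}\|_1\le L^{O(1)}\theta^{-10}.\tag{1}$$

The next lemma avoids arbitrarily many obstacles, provided that they rarely become heavy in any single halving step.

**Lemma 7.** *Let $20\cdot2^{-L}\le\beta\le1/2$. Let $O$ be a set of obstacles with thresholds $\theta(v)\le\beta$, and suppose that every regular $W$ satisfies*
$$\sum_{v\in O}\nu_{W,\theta(v)}(v)\le\beta/(2T).$$
*Let $W_0$ be a strong window in which each obstacle has mass below its threshold. Let $Y$ be a vertex set met with $P_{W_0}$-probability at most $\beta/5$. Then we can sample a path in $W_0$, from large windows to small, such that:*

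1. *it avoids $O\cup Y$, and no obstacle has mass at least $\beta$ in any of its windows;*
2. *if an event depends only on the windows of the dyadic intervals containing one of $r$ fixed vertices, and of their siblings, then its probability is at most $2^{r+1}$ times its $P_{W_0}$-probability.*

*Property 2 persists if we stop at some windows $W$ and complete them according to $P_W$.*

Fix the parameters
$$\alpha_0=1/L\ \gg\ \alpha_1\gg\alpha_2\gg\alpha_3\gg1/K\gg\rho\gg\varepsilon,$$
each being a sufficiently large fixed power of the preceding one. Put $\zeta=1/(5\Delta L)$, $J=111$, and $R=2^{J+2}$.

Two vertices are *close* if $\max(p(u,v),p(v,u))\ge\zeta$ for some type. Distances and balls refer to the graph defined in the same way with $K^{-2}$ in place of $\zeta$. By Lemma 5, balls of radius $3R$ have at most $B$ vertices, where $B$ is a fixed power of $K$.

The *leaves* of a path are its maximal windows $W$ with $p(W)\ge1/K$. They partition the path. The leaves already placed define two kinds of obstacles.

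- $O(\alpha)$ consists of the vertices within two steps of closeness from a vertex that has mass at least $\alpha$ in a placed leaf.
- $O^*$ is the union of the balls of radius $R$ that contain first vertices of leaves from at least $J$ trips.

**Placement algorithm.** Draw $\lfloor\varepsilon k\rfloor$ independent routes from Lemma 6 and process their trips in order.

1. Call a vertex *exposed* for a trip if its root mass is at least $\rho^{11}$.
2. Apply Lemma 7 to the root window, with $\beta=\alpha_2$ and $Y=\emptyset$. The obstacles are the unexposed vertices of $O^*$, with threshold $\rho^{11}$, and the other unexposed vertices of $O(\alpha_2)$, with threshold $\alpha_3$. Record the leaves.
3. At the end, discard a route if it shares a terminal with another route. Also discard it if a leaf of another route starts within distance $3R$ of one of its exposed vertices.

The *territory* of a leaf $(f,I,a,b)$ is the set of vertices of $I$ within distance two of $a$. Two remaining leaves *touch* if their territories intersect. The connected components of this relation are *clusters*. A cluster is *mixed* if it has leaves from different routes.

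**Lemma 8.** *If $k\ge1/\varepsilon$, then with probability at least $1/2$ the algorithm finishes, keeps at least half of the routes, and has the following properties.*

1. *$\nu_{W,\alpha_1}(O(\alpha_0))\le1/(4T)$ for every regular $W$.*
2. *Each mixed cluster involves at most $J$ trips.*
3. *If two leaves of a mixed cluster belong to different trips, then their vertices of mass at least $\alpha_2$ are more than two steps of closeness apart.*

### E. Coding inside a cluster

We cut each leaf into *hops* at a few vertices called *knots*. The *private vertices* of a leaf are the vertices of its interval that are close to one of its knots.

**Lemma 9.** *Let $w$ be a constant and put $r_0=2\log K/\log L$, which is also a constant. Each leaf $(f,I,a,b)$ of a mixed cluster has knots $a=u_0<\dots<u_r=b$ with $r\le r_0$. Its private vertices lie in its territory, and distinct leaves have disjoint private sets. Each hop $(u,v)=(u_{i-1},u_i)$ satisfies one of the following.*

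- *There is a private $u$–$v$ path.*
- *There are disjoint private trees in $[u,v]$, an out-tree rooted at $u$ and an in-tree rooted at $v$. There are also $w$ disjoint paths, called lanes, from out-neighbors of the first tree to in-neighbors of the second. The lanes lie in the territory, and avoid both trees and all private vertices of other leaves.*

The lanes of different leaves still intersect. The next lemma resolves these intersections.

**Lemma 10.** *Let $w$ be a sufficiently large constant, and give each route a vector $x$. The territories of a cluster can be labeled so that the first and last vertices of each leaf carry the vector of its route. Every vertex other than the first vertex of a leaf obeys the labeling rule inside these territories.*

*Proof of Theorem 1.* In a network with $k\ge1/\varepsilon$, give the remaining routes distinct unit vectors. Label the terminals of each route by its vector, apply Lemma 10 to every cluster, and label all other vertices by zero. Each terminal of a route, and each first vertex of a leaf, has the same label as its predecessor on the route. We obtain a labeling of rank at least $\lfloor\varepsilon k\rfloor/2$.

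In each small subgraph of Lemma 2 that has a cycle, label one cycle by a unit vector. Every subgraph now contributes at least its value of $\tau$ divided by a fixed power of $L$. Take the direct sum of the labelings and apply Lemma 1.

There are polynomially many windows, and the probabilities in Lemma 7 are computed by dynamic programming. The other steps use flows, linear programs, and linear algebra. The rank of a labeling can be checked, so repetition gives the stated success probability. ∎

## IV. Mechanism design

Let $\gamma=1/\log^{c+2}(n+2)$, increasing $c$ if necessary. For the reported instance, solve
$$\max\ \sum_i(\hat v_i-1)x_i+\gamma\sum_Cy_C\qquad\text{subject to}\quad\sum_{C\ni i}y_C\le x_i\le1,\quad y\ge0,\tag{2}$$
where $C$ ranges over the directed cycles. Dual separation is a shortest cycle problem, so an optimum with polynomial support can be found in polynomial time. Let $F$ be the optimal value, and let $F_{-i}$ be the optimal value with $x_i=0$.

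**Coding scheme.** Select each cycle independently with probability $y_C$, and let $S$ be the union of the selected cycles. Add each remaining client $i$ with the probability that makes $\Pr(i\in S)=x_i$. Apply Theorem 1 to the reported graph induced on $S$.

**Payment scheme.** Charge each client $i\in S$ the amount $(F_{-i}-F+\hat v_ix_i)/x_i$. The other clients pay nothing.

**Theorem 2.** *In the multiple unicast scenario with $\hat H_i\subseteq H_i$, this polynomial-time mechanism is truthful in expectation. For every code that serves a set $S^*$ with length $\eta^*$, the expected welfare under truthful reports is at least*
$$\sum_{i\in S^*}(v_i-1)+\frac{|S^*|-\eta^*}{\log^{c'}(n+2)},$$
*where $c'$ is an absolute constant. If all $v_i\ge1$, this is a $\log^{c'}(n+2)$-approximation of the optimal welfare over all codes.*

*Proof.* See Appendix G. ∎

## V. Concluding remarks

In the multiple unicast scenario, large fields, split chunks, dense combinations, and non-linear operations together improve the saving of three-chunk XOR codes by at most a polylogarithmic factor. Some limitations remain.

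- The exponent $c$ is far too large for practical use.
- We do not settle whether two chunks suffice. That would require $\tau/\operatorname{polylog}\tau$ disjoint directed cycles.
- When some valuations are below the transmission cost, Theorem 2 is not a multiplicative approximation of the welfare.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** A relation $y_v=\pm y_u\pm y_{u'}$ defines the check $d_v\mp d_u\mp d_{u'}$, and similarly for shorter sums. The $n$ checks vanish on a space of dimension $s$, so they span a space of dimension at most $n-s$. Transmit a basis chosen among them. Client $v$ computes its own check and cancels its side information.

The converse is the bound of [3]. Fix all chunks outside a largest acyclic subset of $S$. The broadcast then determines the remaining chunks in topological order. ∎

**The cut-matching game [12].** Let $|X|=k\le2^L$. A randomized strategy chooses, in each of $O(L^2)$ rounds, disjoint sets $A,A'\subseteq X$ of size $\lfloor k/2\rfloor$. It is answered with a perfect matching between them. With high probability, the matchings have total weight at least $\frac12\min(|S|,|X\setminus S|)$ across every cut $S$. The potential argument of [12] is unchanged for fractional matchings, and for odd $k$ if the median terminal is left unmatched.

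**Lemma 2.** Put $\lambda=\lceil2L^3\rceil+1$. The terminals of a subgraph are its vertices in $X_0$. If there are more than $L^C$, play the game on them. In each round, seek integral flows from $A$ to $A'$ and from $A'$ to $A$, with unit supplies, unit demands, and vertex capacity $\lambda$. If all flows exist, their sum is Eulerian and is a network.

Suppose that a flow does not exist, say from $A$ to $A'$. A minimum cut gives sets $A_1\subseteq A$ and $A_2\subseteq A'$, and a set $Y$ meeting all $A_1$–$A_2$ paths, with $\lambda|Y|<\min(|A_1|,|A_2|)$. Delete $Y$. Split the rest into the vertices reachable from $A_1\setminus Y$ and the others, and recurse.

The sum of the values of $\tau$ drops by at most $|Y|$. Each part has more than $(\lambda-1)|Y|$ terminals. Charge $|Y|$ to the terminals of the part with fewer terminals. A terminal is charged at most $L$ times, so the total loss is at most $|X_0|L/(\lambda-1)\le\tau/2$. ∎

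## Appendix B. Proofs of Lemmas 3 and 4

**Lemma 3.** Delete arcs as long as equivalent linkages exist. Each remaining merge has two entering arcs that are indispensable to two different linkages. These arcs survive further deletions that preserve only those two linkages. It therefore suffices to treat a minimal union of $k$ red paths and $w\ge k$ blue paths.

Split each vertex $v$ into an arc $v^-v^+$. The *red residual graph* has the red arcs reversed and the other blue arcs forward. On a cycle of this graph, some forward arc entering a node $v^-$ is followed by a reversed red arc that is not blue. Rerouting red along the cycle would free that arc. Hence the red residual graph is acyclic, and so is the blue one.

A *segment* is a maximal common subpath of a red and a blue path. Let $N$ be the number of segments, which bounds the number of merges. For a segment $x$, let $ax$ and $bx$ be the next segments on its red and blue paths.

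The red residual graph has paths from the start of $ax$ to the starts of $x$ and $bx$. We can thus rank the segments by $r:\{\text{segments}\}\to[1,N]$, bijectively, so that $r(ax)>r(x)$ and $r(ax)>r(bx)$. Put $r(ax)=N+1$ if $ax$ does not exist. Then $\sum_x(r(ax)-r(x))\le kN$.

A *class* consists of all segments on a given red path and a given blue path. For each $x$ that is not last in its class, draw an arrow from $ax$ to $bx$. The arrows form disjoint *chains* of decreasing rank, possibly singletons. There are at most $kw$ classes and at most $kw$ chains.

A class and a chain share at most one segment. Indeed, suppose that they share $x$ and a later segment $x'$. The reversed chain leads from $x$ to $x'$ in the blue residual graph, and the reversed blue path leads back. This contradicts acyclicity.

The *span* of a class or chain is the difference between its extreme ranks. Sum along the blue path of a class, from its first segment up to but excluding its last. This gives
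$$\sum_x\bigl(r(ax)-r(x)\bigr)=\text{span of the class}+\sum_x\bigl(r(ax)-r(bx)\bigr).$$
Each $x$ appears for at most $k$ classes. Hence the spans of all classes and chains sum to at most $k^2N$.

Divide the ranks into blocks of length $M=4k^4$. The segments of a block have distinct (class, chain) pairs, so a full block meets at least $2\sqrt M=4k^2$ classes and chains in total. Therefore
$$4k^2\lfloor N/M\rfloor\le k^2N/M+4kw.$$
Either $N<M$ or $k^2N/M\le4kw$. In both cases $N\le24k^3w$. ∎

**Lemma 4.** Decompose the edges at $U$ into $b$ trails through $U$. List $U$ in topological order, and let $D_t$ be the set of trails through the $t$-th vertex. A *transfer matrix* is a product $M_{|U|}\cdots M_1$, where $M_t\in GL(D_t)\subseteq GL_b(\mathbb C)$ acts on the coordinates $D_t$.

Consider a set of entering edges and a set of leaving edges. The largest rank of the corresponding submatrix of a transfer matrix equals the minimum edge cut between them. A cut bounds the rank, and edge-disjoint paths are realized by permutation matrices.

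Let $V_t$ be the Zariski closure of $GL(D_t)\cdots GL(D_1)$. These irreducible varieties form an increasing chain, so at most $b^2$ inclusions are strict. Since $|U|>51b^6$, there is a run of more than $24b^4+b$ consecutive vertices with $V_t=V_{t-1}=V$. It can be found by computing the dimensions as Jacobian ranks at a random point.

The variety $V$ is invariant under left multiplication by each $GL(D_t)$ of the run. It is therefore invariant under every permutation of the trails that preserves the connected components formed by these sets $D_t$.

The flow through the run has value at most $b$ and vertex loads at most $\Delta$. By the integer decomposition property of network flows [17], it is a sum of $\Delta$ linkages. Reroute them by Lemma 3. At most $24b^4+b$ vertices of the run are now merges, and the new trails realize a permutation $\pi$ with $\pi V=V$.

Thus every old transfer matrix lies in the closure of the new ones. No minimum cut between entering and leaving edges of $U$ decreases, so we still have a network.

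Some vertex of the run is now isolated or has a single in-neighbor. Delete it, or contract it into that neighbor. This preserves Definition 1. A labeling lifts by giving the vertex the label zero or its neighbor's label. ∎

## Appendix C. Proofs of Lemmas 5 and 6

**Lemma 5.** *Part 1.* Put $\phi(v)=p(u,v)/f(v)$ and $\rho'=\rho/(5\Delta)$. Give each edge the value $\phi$ of its tail, taking zero at terminals. For inner $v\ne u$, the value $\phi(v)$ is the $f$-weighted average over the entering edges.

The *slice* at $t\ge u$ consists of the edges from a terminal or a vertex at most $t$ to a terminal or a vertex greater than $t$. Every slice has $\sum f\phi=1$. Its *energy* $\sum f\phi^2$ is at most one and does not increase with $t$.

At most $2/\rho'$ edges of a slice have value at least $\rho'/2$. Hence $(\rho'/2,\rho')$ contains a gap of length at least $\rho'^2/6$ that is free of values. Continue until a vertex has entering values on both sides of the gap, and call this a phase. That vertex lowers the energy by $\Omega(\rho'^4)$, so there are $O(\rho'^{-4})$ phases.

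Before the phase ends, the set of its vertices above the gap is entered only by edges of the initial slice that are above the gap. By Lemma 4, this set has size $O(\rho'^{-6})$. So $O(\rho'^{-10})$ vertices have $p(u,v)\ge\rho$. The reversed walk gives the other direction.

*Part 2.* Split each path at its last vertex $z$ with $p(u,z)<\rho$. Let $q(z)$ be the probability of reaching $v$ from $z$ without another such vertex. Walks started from the terminals with intensities $f$ visit $z$ with intensity $f(z)$, so $\sum_zf(z)q(z)\le f(v)$. The weight is thus at most $\rho\sum_zq(z)\le5\Delta\rho$. For the second statement, stop at the first $z$ with $p(z,v)<\rho$.

*Part 3.* By Part 1, $\sum_vp(u,v)\mu(v)\le\rho\|\mu\|_1+Z(\rho)\|\mu\|_\infty$ for every $u$. Expand the power, order the $r$ vertices, and use the Markov property, as in Kac's moment formula.

*Part 4.* Let $\mu$ be the indicator of these vertices and let $m$ be their total mass. Part 3 with $r=\lceil C_2L\rceil$ and Jensen's inequality give $m\le2r(\rho m/\theta+Z(\rho))$. Take $\rho=\theta/(4r)$. ∎

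**Lemma 6.** Play the cut-matching game again. By Definition 1, there is a flow $h$ from $A$ to $A'$ with unit supplies and demands and $h\le4$ on each edge. Introduce the type $1+h$, and a second type for the reverse demand.

Give a trip the weight $f(e)$ times the probability of its last edge, where $e$ is its first edge. The trips of the first type form a flow on $X$ from $A$ to $A'$. Answer with the fractional matching given by a path decomposition of this flow.

All trips together form an Eulerian weighted digraph on $X$, with degrees $L^{O(1)}$. By the game, every ordering of $X$ has backward weight $\Omega(k)$ across its middle cut. Discard the trips whose root windows are not strong. Their total weight is negligible.

In a weighted digraph with $m$ arcs, the fractional cycle packing value is at least the minimum feedback arc weight divided by $O(\log m\log\log m)$ [6], [7]. We thus obtain a packing of value at least $k/L^2$. Since the total weight is $L^{O(1)}k$, half of this value is on cycles with $L^{O(1)}$ trips.

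Normalize that half. Each trip is used with probability at most $2L^2/k$ times its weight. For each type, the weighted sum of the root masses of $v$ is at most $f(v)$. ∎

## Appendix D. Proof of Lemma 7

An obstacle $v$ is *visible* in $W$ if $g_W(v)\ge\theta(v)$. Let $a(W)$ be the $P_W$-probability that all windows of the path are regular and that the path avoids $Y$ and the obstacles visible in $W$. With $\kappa=\beta/(2T)$, the hypothesis gives
$$\mathbb E_W\prod_{W'\text{ child}}a(W')\ge a(W)-\kappa .$$

For a window whose interval has length $2^h$, put
$$c_h=1-\beta+h\kappa,\qquad\psi(W)=\frac{(a(W)-c_h)_+}{1-c_h}.$$
The function $F(x)=(x-c)_+/(1-c)$ is convex and satisfies $F(x)F(y)\ge F(xy)$ on $[0,1]$. Hence
$$\mathbb E_W\prod_{W'\text{ child}}\psi(W')\ \ge\ \psi(W)\,\frac{1-c_h}{1-c_{h-1}}.\tag{3}$$

We have $a(W_0)\ge1-\beta/4$, so $\psi(W_0)\ge1/2$. Choose the children of each window from their $P_W$-law, reweighted by $\prod\psi(W')$. By (3), this is always possible, and every chosen window has $\psi>0$. Thus it has $a(W)>1-\beta$. This proves Property 1, since a one-vertex window has mass one at its vertex.

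For Property 2, multiply the likelihood ratios along the $r$ branches of the dyadic tree. By (3), the values $\psi$ cancel, except for $1/\psi(W_0)\le2$ and factors that are at most one. Each branch contributes a further factor of at most $(1-c_0)/(1-c_T)=2$. Stopping early does not affect this estimate. ∎

## Appendix E. Proof of Lemma 8

For the analysis, complete each leaf $W$ according to $P_W$. Conditional on the earlier routes, Lemmas 6 and 7 show that
$$\text{a new route visits any fixed vertex at most }L^{O(1)}/k\text{ times in expectation.}\tag{4}$$

We maintain Property 1 and, for every regular $W$, the bounds
$$\nu_{W,\alpha_3}(O(\alpha_2))\le\frac{\alpha_2}{4T},\qquad\nu_{W,\rho^{11}}(O^*)\le\frac{\alpha_2}{4T}.\tag{5}$$
These bounds justify Step 2 of the algorithm. We stop the process when any bound below first fails.

We use the Chernoff bound for adapted sequences. If increments lie in $[0,t]$ and their conditional means sum to at most $m$, then their sum is at most $2m+O(L)t$, except with probability $2^{-CL}$. Here and below, $C$ is large enough for a union bound over all windows and trips.

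### 1) Heavy vertices of leaves

Call a $u$–$v$ subpath *long* if, in some maximal dyadic interval strictly between $u$ and $v$, its window has $p<1/K$. There are at most $2T$ such intervals. Condition on the first vertex in one of them and apply Lemma 5(2). This shows that the long $u$–$v$ paths have total weight at most $Q=10T\Delta/K$. A subpath that is not long meets at most $2T+2$ leaves.

Fix vertex weights $\mu$. Let the *score* of a leaf be the total weight of its vertices of mass at least $\alpha$. Each score is at most $y=L^{O(1)}\alpha^{-11}\|\mu\|_\infty$. Divide the leaves of one trip into residue classes modulo $2T+2$.

Suppose that $v_1<\dots<v_r$ have mass at least $\alpha$ in distinct leaves of one class. The completion visits them all with probability at least $\alpha^r$, and the subpaths between them are then long. By Lemma 7(2), the $r$-th elementary symmetric function $e_r$ of the scores in the class satisfies
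$$\mathbb E\,e_r\le\frac{\|\mu\|_1^r}{r!}\,\alpha^{-r}\,2^{r+1}\,2^{C_1L}\,Q^{r-1}.$$

If these scores sum to at least $t\ge2ry$, then $e_r\ge(t/2)^r/r!$. Take $r$ to be a large multiple of $L$, and $t=\max(2ry,\,8Q\|\mu\|_1/\alpha)$. By Markov's inequality, except with probability $2^{-CL}$, the total score of the trip is at most
$$L^{O(1)}\bigl(\alpha^{-11}\|\mu\|_\infty+\|\mu\|_1/(\alpha K)\bigr).$$
By (4), the expected score of a route is at most $L^{O(1)}\|\mu\|_1/(\alpha k)$.

Now let $\mu(v)$ be the $\nu_{W,\theta}$-weight within two steps of closeness from $v$. From (1) and the Chernoff bound,
$$\nu_{W,\theta}(O(\alpha))\le L^{O(1)}\bigl(\theta\alpha^{-11}+\theta^{-10}\alpha^{-1}(1/K+\varepsilon)\bigr).$$
The choices $(\alpha,\theta)=(\alpha_0,\alpha_1)$ and $(\alpha_2,\alpha_3)$ give Property 1 and the first bound of (5).

### 2) Crowded balls

Put $\nu=\nu_{W,\rho^{11}}$. Let $A_i$ be the sum of $\nu(D)$ over the balls $D$ of radius $R$, one for each center, that contain first vertices of leaves from at least $i$ trips. Then $\nu(O^*)\le A_J$.

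A new trip increases $A_{i+1}$ by at most $\mu(\text{path})$, where $\mu(v)$ is the sum of $\nu(D)$ over the balls counted in $A_i$ that contain $v$. We have $\|\mu\|_1\le BA_i$ and $\|\mu\|_\infty\le B^2\rho^{11}$.

Apply Lemmas 5(3) and 7(2), with $r$ a large multiple of $L$. Except with probability $2^{-CL}$, the increase is at most $L^{O(1)}B^2\rho(A_i+1)$. By (4), the conditional means sum to at most $\varepsilon L^{O(1)}BA_0\le\rho$.

Hence, for some $\Lambda=L^{O(1)}B^2$, we maintain $A_i\le\bar A_i$, where
$$\bar A_0=\Lambda\rho^{-110},\qquad\bar A_{i+1}=\Lambda\rho(\bar A_i+1).$$
Since $J=111$, we get $\bar A_J\le3\Lambda^{112}\rho$. This gives the second bound of (5).

### 3) Discarded routes

At most $L^{O(1)}B\rho^{-121}$ vertices lie within distance $3R$ of the exposed vertices of a route. This set depends only on the draw of that route. It is independent of the earlier routes and is fixed before the later ones. By (4), another route visits it with probability at most $\varepsilon L^{O(1)}B\rho^{-121}$.

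A terminal of the route is shared with probability at most $\varepsilon L^{O(1)}$. So each route is discarded with probability at most $1/10$, and half of the routes remain with probability at least $4/5$.

### 4) Mixed clusters

A mixed cluster has two touching leaves from different routes. Their first vertices $a,a'$ are at distance at most four. No exposed vertex of a remaining route lies within distance $2R$ of $a$, since one of $a,a'$ would have caused that route to be discarded.

Consequently, the ball of radius $R$ around $a$ contains first vertices of leaves from at most $J$ remaining trips. Otherwise, the last of these trips would have visited an unexposed vertex of $O^*$.

Touching leaves have nested intervals. In a connected set of leaves, a leaf with a largest interval therefore contains all the other intervals, and it is the only leaf of its trip in the set. Removing it and using induction shows that a simple path of touching leaves from at most $J$ trips has fewer than $2^J$ leaves.

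A path of $2^J$ leaves beginning with the leaf at $a$ would have all its first vertices in the ball. So there is no such path, and every leaf of the cluster starts in the ball. This proves Property 2.

A vertex $v$ of mass at least $\alpha_2$ in a leaf starting at $a''$ has $p(a'',v)\ge\alpha_2/K\ge K^{-2}$. Such vertices of the cluster are thus unexposed. Lemma 7(1), applied to the later of two trips, gives Property 3. ∎

## Appendix F. Proofs of Lemmas 9 and 10

### 1) Knots

Put $\delta=1/(40w)$. On a $u$–$v$ path, let $y$ be the first vertex with $p(u,y)<\zeta$, and let $y'$ be the last vertex with $p(y',v)<\zeta$. If both exist and $y\le y'$, the subpath from $y$ to $y'$ is the *middle*.

Call $(u,v)$ *short* if some $u$–$v$ path has no middle. Every vertex of that path is close to $u$ or $v$. Call $(u,v)$ *wide* if it is not short and, for the conditioned walk, every vertex lies in the middle with probability at most $\delta$.

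Start with $(a,b)$. Split any pair that is neither short nor wide at a vertex $z$ violating the last condition. Put $\hat p=\min(p,1/L)$. By Lemma 5(2),
$$\delta\,p(u,v)\le\hat p(u,z)\,\hat p(z,v).$$
If $r\ge2$ pairs have been produced, then $1/K\le\delta^{1-r}L^{-r}$. As $L$ is large, the process ends with $r\le r_0$. All knots are visited together with $P_W$-probability at least $\delta^{r_0}\ge1/L$.

In particular, the knots have mass at least $\alpha_0$. So the private vertices lie in the territory and in $O(\alpha_0)$. By Lemma 8(3), the private sets are disjoint, and the private vertices of other leaves have mass below $\alpha_2$ in $W$. Short pairs give private paths.

### 2) Lanes

Let $(u,v)$ be wide. Its out-tree spans the vertices of $[u,v]$ reachable from $u$ within $\{z:p(u,z)\ge\zeta\}$. Its in-tree is defined symmetrically. Since the pair is not short, the trees are disjoint and no arc leads from the first to the second.

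Let $Y_1$ be any set of fewer than $w$ vertices outside the trees, and let $Y_2=\{z:p(a,z)<K^{-2}\}$. The middle meets $Y_1$ with probability at most $1/40$. By Lemma 5(2), it meets $Y_2$ with probability at most $5\Delta L/K\le1/40$.

There are only $L^{O(1)}$ possible pairs $(y,y')$, by Lemma 5(1). Given this pair, the middle has the law of the window $W_0=(f,I,y,y')$. Hence some pair has probability at least $L^{-O(1)}$, and its window meets $Y_1\cup Y_2$ with probability at most $1/10$.

This window is strong, and its masses are at most $L^{O(1)}g_W$. The private vertices of other leaves therefore have mass below $\alpha_1$ in it. By Lemma 8(1), Lemma 7 applies to these obstacles with $\beta=1/2$. It gives a middle that stays in the territory and avoids both the obstacles and $Y_1$. Menger's theorem now gives $w$ lanes. This proves Lemma 9. ∎

### 3) Crossing a fixed circuit

A *wire* is a path along which one label is copied. A *crossing* is a maximal common subpath of a lane and a wire.

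**Claim.** *For all $t$ and $c$ there is $w$ with the following property. Take at most $t$ disjoint wires and $w$ disjoint lanes, each with at most $c$ crossings, in an acyclic digraph. Suppose that $x$ is available at an in-neighbor of the first vertex of each lane. Then the wires and lanes can be labeled, obeying the labeling rule, so that each wire delivers its original label and two lanes deliver labels that differ by $x$.*

*Proof.* We use induction on $c$. Keep a large set of lanes that cross the same sequence of wires. Suppose that crossings $i<i'$ are on the same wire. For each lane, consider the subpath of the wire spanning these two crossings. Among $m$ such subpaths, at least $\sqrt m$ are pairwise disjoint or at least $\sqrt m$ share a vertex.

In the first case, shortcut these lanes along their subpaths. Each crossing of another lane lies in at most one of the subpaths. By Turán's theorem, a $1/(2c+1)$ fraction of the new lanes are disjoint. They have fewer crossings, so induction applies.

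In the second case, discard the lane containing the common vertex, if there is one. All $i$-th crossings then precede all $i'$-th crossings. After treating every pair $i<i'$, the $i$-th crossings of all remaining lanes lie in a subpath $Z_i$ of a wire, and the $Z_i$ are disjoint.

Start $4^c$ lanes with the label $0$ and $4^c$ lanes with the label $x$. Suppose that, just before $Z_i$, there are $4m$ lanes carrying some $g$ and $4m$ lanes carrying $g+x$. Let the wire carry $y$. Along $Z_i$, we can select $2m$ lanes of one kind that all precede $2m$ lanes of the other kind.

Let the selected lanes alternately add their label to the wire and subtract it. The other lanes do not change the wire. Every lane leaves with the current label of the wire.

The wire again carries $y$ after $Z_i$. Moreover, $m$ lanes leave with $y+g$ and $m$ lanes leave with $y+g+x$. After all crossings, a lane of each kind remains. ∎

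### 4) Proof of Lemma 10

If the cluster is not mixed, label one path of each leaf by $x$. By Lemma 5(2), the path can be chosen inside the territory.

Let the cluster be mixed. Order its leaves by decreasing interval length. The *level* of a leaf is the number of leaves, up to and including it, whose intervals contain its interval. Levels are at most $J$, and leaves of equal level have disjoint intervals. The interval of a leaf meets exactly one interval of each lower level, and is contained in it.

Choose constants $w_1\ll\dots\ll w_J=w$, and keep $w_j$ lanes in each hop of level $j$ that has lanes. At most $k_j=r_0(w_1+\dots+w_{j-1})$ lanes of lower levels meet the interval of a leaf of level $j$.

*Rerouting.* Take $j=J,\dots,1$. In the interval of each leaf of level $j$, apply Lemma 3 to the parts of the lanes of levels at most $j$, using one linkage per hop. The hops of one leaf occupy disjoint intervals. Thus the union has at most
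$$24k_j^3(k_j+r_0w_j)\le48r_0k_j^3w_j\tag{6}$$
merges there. Later stages only shrink the union of the lower lanes, so (6) remains valid. All lanes still avoid all private trees and private paths.

*Coding.* Label each private path and each out-tree by the vector $x$ of its route. Now take $j=1,\dots,J$. We maintain that every processed hop with lanes has two whose final labels differ by its vector $x$. We also maintain that a lane vertex copies its predecessor unless it is a merge or starts a lane.

In the interval of a leaf of level $j$, consider the union of the lower lanes. Call a vertex *special* if it is a merge, has two out-neighbors, or begins or ends the part of a lane in this interval. By (6) for level $j-1$, the number of merges is bounded in terms of $w_1,\dots,w_{j-1}$. Counting degrees gives such a bound for all special vertices. The other vertices form a number of wires that is bounded in the same way.

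In a hop of the leaf, discard the lanes containing special vertices. Each crossing of a remaining lane starts at a merge counted in (6) or at the first vertex of the lane. So $w_j/2$ lanes, less the discarded ones, have at most $96r_0k_j^3+1$ crossings. This bound does not depend on $w_j$.

For large $w_j$, the Claim therefore applies. Unused lanes copy their predecessors and leave the wires unchanged. The special vertices keep their labels, so all lower hops remain correct.

Finally, feed the two designated lanes of each hop into its in-tree with opposite signs. The last knot of the hop receives $x$. Every label is a signed sum of at most two labels of in-neighbors. ∎

## Appendix G. Proof of Theorem 2

*Truthfulness.* A client outside $S$ cannot recover its chunk, even with hidden side information, because the chunk appears in no transmission. The expected utility of client $i$ is therefore
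$$(v_i-1)x_i+\sum_{j\ne i}(\hat v_j-1)x_j+\gamma\sum_Cy_C-F_{-i}.$$
The term $F_{-i}$ does not depend on the report of client $i$. The rest is the objective of (2) with the true valuation $v_i$. Hiding side information only shrinks the feasible region, so a truthful report maximizes this expression.

*Welfare.* Condition on a given cycle being selected. By the Chernoff bound, with probability at least $1/2$ every vertex lies on $O(\log(n+2))$ selected cycles. A feedback vertex set meets every selected cycle, so
$$\mathbb E\,\tau(\mathcal G[S])=\Omega\Bigl(\sum_Cy_C\big/\log(n+2)\Bigr).$$
By Theorem 1, the expected saving is at least $\gamma\sum_Cy_C$. The expected welfare is thus at least $F$.

Take $x$ to be the indicator of $S^*$ and $y$ to be a maximum fractional cycle packing of $\mathcal G[S^*]$. This pair is feasible for (2). By [6] and Lemma 1, the packing value is at least $(|S^*|-\eta^*)/O(\log^2(n+2))$, which gives the stated bound.

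If all $v_i\ge1$, the first term of that bound is non-negative. The welfare of the comparison code is $\sum_{i\in S^*}(v_i-1)+(|S^*|-\eta^*)$, so the approximation ratio follows. ∎
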